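# The Price of Double Adaptivity in Nonconvex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what it costs to choose both the matrix learning rate and the mini-batch size as well as a tuned variance reduced method does. We study nonconvex sums of $n$ smooth components with bounded variance and a convex, possibly nonsmooth regularizer. Either choice alone costs only logarithmic factors in the leading term of the oracle complexity. We prove that the two together cost a factor $\tilde\Theta(n^{1/6})$. In the worst case, the $\sqrt n\,\epsilon^{-1}$ complexity of SPIDER therefore becomes $n^{2/3}\epsilon^{-1}$. More generally, the factor is $\tilde\Theta(n^{1/(3p)})$ when noise is measured by its $p$-th moment, so it disappears for uniformly bounded noise. Our upper bound holds for all matrices in a single run, with polylogarithmic dependence on their conditioning. Our lower bound holds for all randomized methods, even if they are allowed an additive cost polynomial in $n$ and the dimension.

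## Introduction

Many training tasks take the form

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

where the $f_i$ are smooth but nonconvex and $h$ is convex. A stochastic method for (1) needs a learning rate, which may be a matrix, and a batch size.

Huang and Luo (2025) adapt both. Their 2AdaSPIDER method has complexity $O(\sqrt n\epsilon^{-1}\wedge\epsilon^{-3/2})$. However, their analysis uses the adaptive matrix only through a lower bound on its eigenvalues, and their batch rule takes the variance as an input. The resulting bound is that of tuned Euclidean SPIDER. This leaves the underlying question open:

*Can one method perform as well as SPIDER with the right matrix and the right batch size, when it is told neither?*

The two choices are coupled, because the right batch size depends on the noise as measured by the matrix. We show that this coupling has an exact polynomial cost (Table 1).

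| Reference | Metric of the guarantee | Tuned batch size | Leading cost |
|---|---|---|---|
| SPIDER, 2AdaSPIDER | known | known | $O(N)$ |
| Remark 1 | unknown | known | $\tilde O(N)$ |
| Remark 1 | known | unknown | $\tilde O(N)$ |
| Theorem 1 | unknown | unknown | $\tilde O(n^{1/6}N)$ |
| Theorem 2, any method | unknown | unknown | $\Omega(n^{1/6}N)$ |

Table 1: Oracle calls needed, under bounded variance, to reach the error that tuned SPIDER guarantees after $N$ calls.

Our contributions are the following.

1) We give a method that learns one adaptive matrix for each dyadic batch size. At a cost factor $\tilde O(n^{1/(3p)})$, one run attains the tuned error for every matrix, each with its own batch size.
2) We prove a matching lower bound. It uses only two diagonal matrices, and it holds in dimension $O(n\log n)$ while $N$ is an arbitrarily large power of $n$.

The exponent has a short explanation. Consider two groups of parameters with tuned batch sizes $m'<m$. The quiet group moves quickly and disturbs the gradient noise of the loud group. Smoothness bounds the resulting cost factor by $\sqrt{m/m'}$. But a very quiet group can hardly change the noise functions $f_i-f$ at all, which gives a second bound $n^{1/p}m'/m$. The two bounds meet at $n^{1/(3p)}$.

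## Related Work

### Adaptive Learning Rate Methods

Nonconvex guarantees for AdaGrad-type methods hold in a norm fixed by the family of preconditioners, such as the $\ell_1$ norm (Xie et al. 2025). Kunstner et al. (2023) compete with the best diagonal matrix on strongly convex problems, within a factor $\sqrt{2d}$. Online scaling (Gao et al. 2024) pursues the same goal through regret bounds.

We follow Kunstner et al. in excluding bad matrices by linear cuts. Their cuts come from convexity, and Lemma 3 supplies a nonconvex substitute. Our trace and determinant potential comes from Byrd and Nocedal (1989).

### Adaptive Batch Size Methods

Ji et al. (2020) choose batch sizes from past gradients. Lau, Liu, and Kolar (2024) combine adaptive sampling with AdaGrad. Naganuma et al. (2026) make the batch size depend on a given non-Euclidean geometry. Jiang et al. (2026) adapt variance reduction to unknown smoothness and noise conditions. To our knowledge, no earlier result separates joint adaptation from adaptation to one quantity.

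### Variance Reduction and Lower Bounds

The tuned rate is due to Fang et al. (2018), and to Wang et al. (2019) for composite problems. Our estimator is a form of nested variance reduction (Zhou, Xu, and Gu 2020).

Our lower bound builds on the hidden chains of Carmon et al. (2020) and Arjevani et al. (2023). Peng, Tang, and Jia (2026) proved that $\sqrt n\epsilon^{-1}$ is optimal under individual smoothness by spreading each hidden direction over all components. We also spread directions over components, and we arrange the chain as a tree so that coordinates are reused.

## Notations

For $P\succ0$, let $\|v\|_P^2=v^TPv$. The gradient noise is $\xi_i=\nabla f_i-\nabla f$. One oracle call returns $(f_i(x),\nabla f_i(x))$ for a chosen $i$ and $x\in\mathbb R^d$. Operations with $h$ are not counted. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log R$, with $R$ as in Assumption 2.

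## Preliminaries

Fix $p\in[2,\infty]$. For $P\succ0$, define

$$L(P)=\max_i\sup_{x\ne y}\frac{\|\nabla f_i(x)-\nabla f_i(y)\|_P}{\|x-y\|_{P^{-1}}},\qquad \sigma(P)=\sup_x\Big(\frac1n\sum_i\|\xi_i(x)\|_P^p\Big)^{1/p}.$$

The case $p=2$ is bounded variance. For $p=\infty$, the mean is replaced by a maximum. The target accuracy is set by a number $\theta>0$.

**Assumption 1.** *The function $h$ is proper, closed and convex, and the initial point satisfies $F(x_{\rm in})-\inf F\le\Delta$.*

**Assumption 2.** *A number $R\ge\max\{4,n,d,\Delta,\theta,1/\theta,L(I),\sigma(I)\}$ is known such that $f_i(x)\ge f_i(x_{\rm in})-R(1+\|x-x_{\rm in}\|)$ for all $i$ and $x$.*

Only $\log R$ enters our bounds. The growth condition is additional to those of Huang and Luo. Since $f_i-f$ is Lipschitz, it holds for some $R$ whenever $f$ is bounded below or $h$ is Lipschitz.

We call a matrix learning rate $P\succ0$ *admissible* if $L(P)\le1$ and $\operatorname{tr}P\le R$. Every positive definite matrix has an admissible multiple. As in Karimi, Nutini, and Schmidt (2016), we measure stationarity by

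$$\mathcal G_P(x)=2\max_y\Big\{h(x)-h(y)-\langle\nabla f(x),y-x\rangle-\tfrac12\|y-x\|_{P^{-1}}^2\Big\}.$$

This dominates the squared gradient mapping in the metric of $P$, and it equals $\|\nabla f(x)\|_P^2$ when $h=0$.

Put $N=\Delta/\theta$. Given an admissible $P$, SPIDER with $O(N+n)$ calls has the tuned inner batch size and error

$$m(P)=\min\Big\{\sqrt n,\ \max\big\{1,(\sigma(P)^2/\theta)^{1/3}\big\}\Big\},\qquad \epsilon(P)=m(P)\,\theta. \tag{2}$$

This is the usual bound $N=\frac\Delta\epsilon\min\{\sqrt n,\max\{1,\sigma/\sqrt\epsilon\}\}$, solved for $\epsilon$.

**Definition.** A method is *double adaptive* if, given $\theta$, $R$ and $p$, its output $\hat x$ satisfies $\Pr(\mathcal G_P(\hat x)\le\epsilon(P))\ge2/3$ for every problem obeying Assumptions 1 and 2 and every admissible $P$.

## A Near-Optimal Double Adaptive Gradient Method

Let $\bar m$ be the least power of two with $\bar m\ge\sqrt n$. The method takes a nonempty set $\mathcal M\subseteq\{1,2,4,\dots,\bar m\}$ of candidate batch sizes. For a sufficiently large $C$, set

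$$\kappa=\min\Big\{n^{1/(3p)},\sqrt{\tfrac{\max\mathcal M}{\min\mathcal M}}\Big\},\quad K=\lceil C\log R\rceil,\quad J=d|\mathcal M|K,\quad \Lambda=2+\lceil\log_2n\rceil.$$

The method keeps a matrix $A_m$ for each $m\in\mathcal M$. From these it forms

$$Q=\sum_m\frac{A_m^{-1}}m,\qquad S=\Big(\sum_mA_m^{-1}\Big)^{-1}.$$

We will always have $A_m\succeq I/R$. Hence $R^{-2}I\preceq S\preceq A_m$ and $S\preceq Q^{-1}$.

### Gradient Estimates and Steps

We use the median-of-means estimator (Hsu and Sabato 2016). For i.i.d. Euclidean vectors of variance at most $V$, it uses $O((1+V/\eta^2)\log(1/\delta))$ samples and has error at most $\eta$ with probability $1-\delta$.

An epoch starts with $v_0=\nabla f(x_0)$. For $t\ge1$, let $k$ be the largest power of two dividing $t$. We call $(x_{t-k},x_t)$ a *link*, and set

$$v_t=v_{t-k}+\text{median-of-means of }\nabla f_i(x_t)-\nabla f_i(x_{t-k}). \tag{3}$$

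The estimate uses fresh uniform indices and the norm $\|\cdot\|_Q$, with $V=18\Lambda^3\kappa k\theta$, $\eta=\sqrt\theta/(4\Lambda)$ and $\delta=1/(2n)$. We call $v_t$ *accurate* if $\|v_t-\nabla f(x_t)\|_Q\le\sqrt\theta/4$.

Next compute

$$y_t=\arg\min_y\Big\{\langle v_t,y\rangle+\tfrac K2\|y-x_t\|_{Q^{-1}}^2+h(y)\Big\},$$

$$g_t=K\|y_t-x_t\|_{Q^{-1}},\qquad \delta_t=h(x_t)-h(y_t)-\langle v_t,y_t-x_t\rangle.$$

If $\delta_t\le\theta/K$, the epoch *stalls*. Otherwise,

$$x_{t+1}=x_t+\min\{1,\sqrt\theta/g_t\}(y_t-x_t). \tag{4}$$

### Matrix Updates

At a stall with accurate $v_t$, put $z=\nabla f(x_t)-v_t-KQ^{-1}(y_t-x_t)$ and *shrink* all the matrices:

$$A_m\leftarrow A_m-\frac{zz^T}{4m\theta}+\frac IR. \tag{5}$$

Two kinds of evidence lead us to *enlarge* them.

- A *noise cut* at a level $m<\bar m$ is a matrix $X\succeq0$ with $\operatorname{tr}(XA_m^{-1})>\theta m^3/4$ and $\operatorname{tr}(XP)\le\sigma(P)^2$ for all $P$. We then add $X/\operatorname{tr}(XA_m^{-1})$ to $A_m$.
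- Write $E_i(x,s)=f_i(x+s)-f_i(x)-\langle\nabla f_i(x),s\rangle$. A *violation* is a triple $(i,x,s)$ with $\|s\|_S\le r$ and $|E_i(x,s)|>Kr^2/2$, for some radius $r\ge\sqrt{\theta/\bar m}/K$. Lemma 4 turns it into a vector $y$, and we add $yy^T$ to every $A_m$.

To *audit* time $t$, apply Lemma 2 to the at most $\Lambda$ links that make up $v_t$. If a step was taken at time $t$, also test it for a violation of radius $\sqrt\theta/K$. Make one enlargement from the first evidence found, if there is any.

**Algorithm 1**

1. Start at $x_{\rm in}$, with $A_m=I/R$ for all $m$.
2. From the current point $x_0$, run (3) and (4) until a stall or until $\lceil n/\kappa\rceil$ steps are taken. Let $x_\tau$ be the last point.
3. If $F(x_\tau)>F(x_0)-\tau\theta/(4K)$, stay at $x_0$. Find by bisection a time $t$ with $F(x_{t+1})>F(x_t)-\theta/(4K)$, and audit it.
4. Otherwise move to $x_\tau$. If the epoch stalled, compute $\nabla f(x_\tau)$. Then *record* $x_\tau$ and apply (5) if $v_\tau$ is accurate, and audit time $\tau$ if it is not.
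5. After $J$ records, output one of them uniformly at random. After $2J$ enlargements, abort. Otherwise return to step 2.

## Convergence Analysis

We state the results here and prove them in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2, the expected number of calls made by Algorithm 1 is*

$$\tilde O(\kappa N+nd)+\operatorname{poly}(d,\log R).$$

*With probability at least $9/10$, it records points $x^1,\dots,x^J$ such that*

$$\frac1J\sum_{j=1}^J\mathcal G_P(x^j)\le266\,m\theta$$

*simultaneously for every admissible $P$ and every $m\in\mathcal M$ with $m\ge m(P)$.*

**Remark 1.** Each kind of adaptivity alone is almost free. If the tuned batch size is known, a singleton $\mathcal M$ gives $\kappa=1$. If $P$ is known, we can run all $O(\log n)$ singletons and keep the record with the least $\mathcal G_P$. When neither is known, this list still contains a good point for each $P$. The difficulty is to produce one output that serves them all.

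**Remark 2.** Every update may be replaced by its diagonal part. The proof is unchanged, and the guarantee then covers all diagonal $P$. For $\ell_1$ regularization, $y_t$ is then given by soft thresholding.

**Theorem 2.** *Fix an integer $H\ge1$. There is $c_H>0$ such that the following holds for all $n\ge2$ and $p\in[2,\infty]$. There are parameters*

$$d=O_H(n\log n),\qquad N=\Delta/\theta\ge n^H,\qquad R=n^{O_H(1)},$$

*a diagonal matrix $P_1$, and a distribution over problems with $h=0$ that obey Assumptions 1 and 2. Both $I$ and $P_1$ are admissible for all these problems. Every randomized method making at most $c_Hn^{1/(3p)}N$ calls satisfies*

$$\Pr\big(\mathcal G_I(\hat x)\le\epsilon(I)\ \text{ and }\ \mathcal G_{P_1}(\hat x)\le\epsilon(P_1)\big)\le1/10.$$

Together, the two theorems determine the price.

**Theorem 3.** *There is a double adaptive method with expected cost $\tilde O(n^{1/(3p)}N+nd)+\operatorname{poly}(d,\log R)$. Conversely, suppose that a double adaptive method has expected cost at most $(\pi(n)N+(nd)^a)\log^aR$, where $a$ is a constant and $\pi\ge1$. Then*

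$$\pi(n)\ge n^{1/(3p)}/\operatorname{polylog}(n)\quad\text{for all large }n.$$

**Remark 3.** A simultaneous guarantee also improves the ordinary Euclidean rate. Let $h=0$ and $p=\infty$. Suppose that $\operatorname{diag}(I/L_1,I/L_2)$ is admissible and that the two blocks have noise levels $\sigma_1,\sigma_2$. Apply Theorem 1 with all batch sizes, and let the weight of either block in $P$ tend to zero. The average of $\|\nabla f(x^j)\|^2$ is then

$$O\Big(\max_k\big\{L_k\theta+(L_k\sigma_k\theta)^{2/3}\big\}\Big).$$

Thus $\max_kL_k\sigma_k$ replaces the product $(\max_kL_k)(\max_k\sigma_k)$ in the SPIDER bound.

## Conclusion

Learning the matrix and the batch size together costs a factor $\tilde\Theta(n^{1/(3p)})$, although learning either one costs only logarithms. Under bounded variance and individual smoothness, no method attains the tuned SPIDER rate in both respects. These results concern oracle complexity. We have not optimized the logarithms or the additive polynomial, and we make no claim about practical speed.

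## Appendix A: The Upper Bound

### Steps and Audits

**Lemma 1.** *Every step has $Q^{-1}$-length at most $\sqrt\theta/K$. Suppose that $v_t$ is accurate.*

*(a) If a step is taken and gives no violation of radius $\sqrt\theta/K$, then $F(x_{t+1})\le F(x_t)-\theta/(4K)$.*

*(b) At a stall, $\|z\|_Q\le\frac54\sqrt\theta$, and $\mathcal G_P(x_t)\le\|z\|_P^2+2\theta$ for all $P$.*

*Proof.* The length bound follows from (4). The vector $u=-v_t-KQ^{-1}(y_t-x_t)$ lies in $\partial h(y_t)$. Hence, for all $w$,

$$h(w)\ge h(x_t)+\langle u,w-x_t\rangle-(\delta_t-g_t^2/K). \tag{6}$$

Taking $w=x_t$ gives $\delta_t\ge g_t^2/K$.

(a) By convexity, the step decreases $\langle v_t,\cdot\rangle+h$ by at least $\min\{1,\sqrt\theta/g_t\}\delta_t\ge\theta/K$. The gradient error costs at most $\theta/(4K)$, and the Taylor remainder at most $\theta/(2K)$.

(b) Here $g_t\le\sqrt\theta$, which bounds $\|z\|_Q$. Since $z=\nabla f(x_t)+u$, inserting (6) in the definition of $\mathcal G_P$ gives the second claim. ∎

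**Lemma 2.** *For a link $(x_{t-k},x_t)$, a deterministic procedure with $\tilde O(n)$ calls finds a violation or a noise cut, or else*

$$\frac1n\sum_i\|\xi_i(x_t)-\xi_i(x_{t-k})\|_Q^2\le18\Lambda^3\kappa k\theta. \tag{7}$$

*Proof.* Split the link into legs $s_l=A_l^{-1}Q^{-1}(x_t-x_{t-k})/l$ for $l\in\mathcal M$. Since $\sum_ll\|s_l\|_{A_l}^2=\|x_t-x_{t-k}\|_{Q^{-1}}^2$, we have

$$\|s_l\|_S\le\|s_l\|_{A_l}\le r:=\frac kK\sqrt{\theta/l}.$$

Traverse the legs in order. Consider one of them, from $x$ to $x+s$ with $s=s_l$, and put

$$V_m=\frac1n\sum_i\|\xi_i(x+s)-\xi_i(x)\|_{A_m^{-1}}^2.$$

It suffices to show $V_m\le18\kappa mk\theta$ for all $m$. Summing $V_m/m$ and using the triangle inequality over the legs then gives (7). We make three tests.

*Smoothness test.* Suppose that $\|\nabla f_i(x+s)-\nabla f_i(x)\|_{S^{-1}}>3Kr$ for some $i$. Choose $w$ with $\|w\|_S=r$ and

$$3Kr^2<\langle\nabla f_i(x+s)-\nabla f_i(x),w\rangle=E_i(x,s+w)-E_i(x,s)-E_i(x+s,w).$$

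One of the three terms gives a violation, of radius $2r$, $r$ or $r$ respectively. If there is no such $i$, then $V_m\le9k^2\theta/l$ for all $m$.

*Variance test.* For each $m<\bar m$, test whether $\frac1n\sum_i\xi_i\xi_i^T$ at either endpoint is a noise cut. If neither is, then $V_m\le\theta m^3$.

These two tests settle the case $m\le\kappa^2l$. For $m<\bar m$, the geometric mean of the two bounds gives

$$V_m\le3k\theta m\sqrt{m/l}\le3\kappa mk\theta.$$

For $m=\bar m$, use $k\le2n/\kappa\le2m^2/\kappa$ to get $9k^2\theta/l\le18\kappa mk\theta$.

*Interpolation test.* Suppose that some $m\in\mathcal M$ exceeds $\kappa^2l$. Then $\kappa=n^{1/(3p)}$ and $l<\bar m$. We use a constructive form of the Landau–Kolmogorov inequality. Put

$$W=\kappa^3lk\theta/K,\qquad \psi_i(y)=(f_i-f)(y+s)-(f_i-f)(y).$$

If $\|\nabla\psi_i(x)\|_{S^{-1}}^2\le16KW$ for all $i$, then $V_m\le16\kappa^3lk\theta\le16\kappa mk\theta$ for every such $m$, as required.

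Otherwise choose $i$ and $w$ with $\|w\|_S=\sqrt{W/K}$ and $\langle\nabla\psi_i(x),w\rangle>4W$. Test all $E_j(x,w)$ and $E_j(x+s,w)$ for violations of this radius. If there are none, then $\psi_i(x+w)-\psi_i(x)>2W$. So $|\psi_i(y)|>W$ for $y=x$ or $y=x+w$.

Bisect the segment $[y,y+s]$ a total of $O(\log R)$ times, always keeping the half on which $f_i-f$ changes more. Since $f_i-f$ is $2R$-smooth, this finds a point where $|\langle\xi_i,s\rangle|>W/2$. At that point,

$$\|\xi_i\|_{A_l^{-1}}^2>W^2/(4r^2)=\kappa^6\theta l^3/4.$$

Also $\|\xi_i\|_P^2\le n^{2/p}\sigma(P)^2=\kappa^6\sigma(P)^2$ for all $P$. Hence $\xi_i\xi_i^T/\kappa^6$ is a noise cut at level $l$. ∎

### Curvature Cuts without Convexity

A violation does not directly give a linear constraint on admissible matrices. We obtain one by combining Gaussian-smoothed Hessians into a nearly positive semidefinite matrix. The argument is an algorithmic form of the classical Calderón–Zygmund principle that a bounded Laplacian controls second differences up to a logarithm.

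Let $c_u(w)$ be the least constant such that every restriction $\tau\mapsto u(x+\tau w)$ is $c_u(w)$-smooth.

**Lemma 3.** *Let $\gamma,\delta\in(0,1)$ and $M\ge\max\{2,d,1/\gamma\}$. Let $u$ be even and $M$-smooth, with $u(0)=0$ and $u(z)\ge-M(1+\|z\|)$. Suppose that a unit vector $e$ with $|u(e)|=1$ is given.*

*Using $\operatorname{poly}(d,1/\gamma,1/\delta,\log M)$ values of $u$, one can return either a point $z$ with $|u(z)|>2\max\{1,\|z\|^2\}$ or a unit vector $y$. Except with probability $\delta$, a returned $y$ satisfies*

$$\langle y,w\rangle^2\le C\log M\cdot c_u(w)+\gamma\|w\|^2\quad\text{for all }w.$$

*Proof.* Let $\tilde u(z)$ be $u(z)$ clipped to the interval with endpoints $\pm2\max\{1,\|z\|^2\}$. Define

$$\mathcal S=\{ee^T+I/d+\Gamma:\ \Gamma\succeq0,\ \operatorname{tr}\Gamma\le4/\gamma\}.$$

For each $\Sigma\in\mathcal S$, we construct from one evaluation of $u$ a random symmetric matrix $B$ with

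$$\mathbb E\langle\Sigma,B\rangle\ge\tfrac34,\qquad \mathbb E\|B\|_F^2\le V^2,\qquad w^T(\mathbb EB)w\le C\log M\,c_u(w)+V\sqrt q\,\|w\|^2. \tag{8}$$

Here $V=\operatorname{poly}(d,1/\gamma,\log M)$, and $q$ is the probability that the evaluation is clipped.

*Step 1: a heat flow.* Put $U(z)=u(\Sigma^{1/2}z)$, $\tilde U(z)=\tilde u(\Sigma^{1/2}z)$, $a=\Sigma^{-1/2}e$ and $\varsigma=u(e)$. Then $\|a\|\le1$, the function $U$ is $6M^2$-smooth, and

$$\tilde U(z)\ge-6M^2(1+\|z\|),\qquad |\tilde U(z)|\le12(1+\|z\|^2)/\gamma.$$

Let $T=M^{C_0}$ for a large absolute constant $C_0$, and let $\lambda=\ln T$. Define the signed measure

$$\mu_t=(\lambda/T+\varsigma)\,\mathcal N(0,tI)-\tfrac\varsigma2\big[\mathcal N(a,tI)+\mathcal N(-a,tI)\big].$$

Its density relative to $\mathcal N(0,tI)$, at the point $\sqrt tz$, is $\lambda/T-\varsigma\omega_t(z)$, where

$$\omega_t(z)=\exp(-\|a\|^2/2t)\cosh(\langle a,z\rangle/\sqrt t)-1.$$

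For $t\ge1$, we have $|\omega_t(z)|\le\cosh\langle a,z\rangle/t$.

Let $\Phi(t)=\int\tilde U\,d\mu_{2t}$. Clipping does not increase the distance to the values $U(0)=0$ and $U(\pm a)=\varsigma$. Therefore

$$\Phi(1/T)=-1+O(M^2\sqrt{d/T})\le-7/8.$$

Next, $\Phi(T)=\mathbb E[(\lambda/T-\varsigma\omega_{2T}(Z))\tilde U(\sqrt{2T}Z)]$ for a standard Gaussian $Z$. Where $\langle a,Z\rangle^2\le\lambda$, the weight lies in $[0,2\lambda/T]$. This event thus contributes at least $-C\lambda M^2\sqrt{d/T}$. Its complement has probability at most $2T^{-1/2}$. By Hölder's inequality with exponents $2,4,4$, the complement contributes at least $-C\lambda MdT^{-1/8}$. Hence $\Phi(T)\ge-1/8$.

*Step 2: the matrix $B$.* Draw $t$ with density $1/(2\lambda t)$ on $[1/T,T]$. Draw $Y$ from

$$\nu_t=\tfrac12\mathcal N(0,tI)+\tfrac14\mathcal N(a,tI)+\tfrac14\mathcal N(-a,tI),$$

and draw an independent standard Gaussian $Z$. With $\chi=(d\mu_t/d\nu_t)(Y)$, set

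$$B'=2\lambda\chi\,(ZZ^T-I)\,\tilde U(Y+\sqrt tZ),\qquad B=\Sigma^{-1/2}B'\Sigma^{-1/2}.$$

Write $\tilde U_t=\tilde U*\mathcal N(0,tI)$. Gaussian integration by parts and the heat equation give

$$\mathbb E\langle\Sigma,B\rangle=\int_{1/T}^T\!\int\operatorname{tr}\nabla^2\tilde U_t\,d\mu_t\,dt=\Phi(T)-\Phi(1/T)\ge\tfrac34.$$

Since $\chi=(\lambda/T-\varsigma\omega_t)/(1+\omega_t/2)$ and $\omega_t\ge-1$, we have

$$\|\chi\|_{L^4(\nu_t)}\le C/(1+t)+2\lambda/T. \tag{9}$$

This decay cancels the growth in $t$ of the quadratic bound on $\tilde U$. Together with $\Sigma\succeq I/d$, it proves the second claim in (8).

*Step 3: the effect of clipping.* Let $\tau$ be standard normal. Suppose that $v:\mathbb R\to\mathbb R$ is $b$-smooth, that $|\tilde v(\tau)|\le E(1+\tau^2)$, and that $q'=\Pr(v(\tau)\ne\tilde v(\tau))$. We claim that

$$|\mathbb E(\tau^2-1)\tilde v(\tau)|\le b+CE\sqrt{q'}. \tag{10}$$

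The left side is at most $4E$, so we may assume $b<4E$ and $q'<1/10$. Each of $[-2,-1]$ and $[1,2]$ then contains a point where $v=\tilde v$. Interpolating between these points gives $|v(\tau)|\le CE(1+\tau^2)$ everywhere. Now (10) follows from Cauchy–Schwarz and $|\mathbb E(\tau^2-1)v|=|\mathbb Ev''|\le b$.

For a unit vector $w$, write $Z=Z_\perp+\tau w$ and condition on $(t,Y,Z_\perp)$. Apply (10) with $b=t\,c_U(w)$ and

$$E=36(1+t+\|Y\|^2+t\|Z_\perp\|^2)/\gamma.$$

By (9), $\mathbb E[2\lambda|\chi|t]\le C\lambda$, and $\mathbb E[\chi^2E^2]$ is polynomial in $d$, $1/\gamma$ and $\lambda$. Cauchy–Schwarz and the change of variables give the third claim in (8).

*Step 4: a game over $\Sigma$.* For $k=1,\dots,k_*$, draw $B_k$ at $\Sigma_k$, and let $\Sigma_{k+1}$ be the projection of $\Sigma_k-B_k/\sqrt{k_*}$ onto $\mathcal S$. If any evaluation is clipped, return its point. Otherwise return a top unit eigenvector $y$ of $\bar B=k_*^{-1}\sum_kB_k$.

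The regret bound for online gradient descent (Zinkevich 2003) states that, for all $\Sigma\in\mathcal S$,

$$\frac1{k_*}\sum_k\langle\Sigma_k-\Sigma,B_k\rangle\le\frac{\operatorname{diam}(\mathcal S)^2+k_*^{-1}\sum_k\|B_k\|_F^2}{2\sqrt{k_*}}.$$

Let $\mathbb E_k$ denote expectation given the past, and take $k_*$ to be a sufficiently large polynomial. By orthogonality of martingale differences and Markov's inequality, with probability $1-\delta/2$ the following are all at most $\gamma/16$:

- the right side of the regret bound;
- the Frobenius norm of the average of $B_k-\mathbb E_kB_k$;
- the absolute value of the average of $\langle\Sigma_k,B_k-\mathbb E_kB_k\rangle$.

Let $q_k$ be the conditional clipping probabilities. The process $\mathbf 1\{\text{no clipping so far}\}\exp(\sum_{j\le k}q_j)$ is a supermartingale. So, except with probability $\delta/2$, the absence of clipping implies $\sum_kq_k\le\ln(2/\delta)$. In that case the average of $V\sqrt{q_k}$ is also at most $\gamma/16$.

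On these events, (8) gives

$$\langle\Sigma,\bar B\rangle\ge\tfrac12\ \ \text{for all }\Sigma\in\mathcal S,\qquad w^T\bar Bw\le C\log M\,c_u(w)+\tfrac\gamma8\|w\|^2.$$

Let $\beta=\lambda_{\max}(\bar B)$. Taking $\Gamma=0$ shows $\beta\ge1/4$. Taking $\Gamma$ of rank one shows $\bar B\succeq-\gamma\beta I/2$. Thus $yy^T\preceq\bar B/\beta+\gamma I/2$, which proves the lemma. ∎

**Lemma 4.** *From any violation found by Algorithm 1, $\operatorname{poly}(d,\log R)$ calls produce a vector $y$ with $\|y\|_{S^{-1}}=1$. Except with probability $1/(20J)$,*

$$\|y\|_P^2\le L(P)+\operatorname{tr}(SP)/(2J)\quad\text{for all }P\succ0. \tag{11}$$

*Proof.* Let $(i,x,s)$ be the violation and $r$ its radius. Put $s_j=2^{-j}s$ and $b_j=f_i(x+2s_j)-2f_i(x+s_j)+f_i(x)$. Then

$$E_i(x,s)=\sum_{j=1}^{j_0}2^{j-1}b_j+2^{j_0}E_i(x,s_{j_0}).$$

For $j_0=\lceil\log_2(2R^3)\rceil$, the last term is at most $Kr^2/4$ in absolute value. So some $j\le j_0$ has $|b_j|>4^{-j}Kr^2/2$.

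Put $x'=x+s_j$, rename $s_j$ as $s$, and define

$$\phi(w)=f_i(x'+w)+f_i(x'-w)-2f_i(x').$$

We have

$$|\phi(s)|\ge\tfrac K2\|s\|_S^2,\qquad |\phi(s)|\ge(RK)^{-C}. \tag{12}$$

The algorithm accepts at most $4KN$ steps in total. All steps and audit displacements have Euclidean length at most $(RK)^C$, so $\|x'-x_{\rm in}\|\le(RK)^C$. Assumption 2 implies $\|\nabla f_i(x_{\rm in})\|\le3R$. It follows that $\phi(w)\ge-(RK)^C(1+\|w\|)$.

Apply Lemma 3 to

$$u(z)=\phi(\|s\|_SS^{-1/2}z)/|\phi(s)|,\qquad e=S^{1/2}s/\|s\|_S,$$

with $\gamma=1/(2J)$ and $M=(RK)^C$. If it returns a point $z$, replace $s$ by $\|s\|_SS^{-1/2}z$ and repeat. This preserves (12) and at least doubles $|\phi(s)|/\|s\|_S^2$. That ratio never exceeds $R^3$, so there are $O(\log R)$ repetitions. Divide the failure probability among them.

When a unit vector $y_0$ is returned, put $y=S^{1/2}y_0$. By (12), $c_u(S^{1/2}w)\le4c_{f_i}(w)/K$. Choose the constant in $K$ so that $K\ge4C\log M$. Then

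$$\langle y,w\rangle^2\le c_{f_i}(w)+\gamma\|w\|_S^2\le L(P)\|w\|_{P^{-1}}^2+\gamma\|w\|_S^2.$$

Taking $w=Py$ gives (11). ∎

### Proof of Theorem 1

*Cost.* The link lengths in an epoch sum to at most $\Lambda\lceil n/\kappa\rceil$. An epoch therefore costs $\tilde O(n)$ calls, including its checks and audit but excluding Lemma 4.

Each link is determined before its samples are drawn. So, with conditional probability at least $1/2$, every estimate in the epoch whose link satisfies (7) has error at most $\sqrt\theta/(4\Lambda)$.

On this event, any audit finds evidence. Otherwise Lemma 2 would make the audited $v_t$ accurate. In step 3 this contradicts Lemma 1(a), and in step 4 it contradicts the reason for the audit.

Thus, with conditional probability at least $1/2$, an epoch accepts $\lceil n/\kappa\rceil$ steps, records a point, or makes an enlargement. There are at most $4K\kappa N/n+3J$ such epochs, so the expected number of all epochs is at most twice that. Lemma 4 is used at most $2J$ times. This proves the cost bound.

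*Determinants.* By Lemma 1(b),

$$\sum_m\frac{\|z\|_{A_m^{-1}}^2}{4m\theta}\le\frac{25}{64}.$$

So a shrink preserves $A_m\succeq I/R$ and multiplies $\prod_m\det A_m$ by at least $1/2$. Every enlargement multiplies this product by at least $2$, since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$.

*Traces.* With probability at least $9/10$, all vectors from Lemma 4 satisfy (11). Assume this, fix any $P\succ0$ and $m\in\mathcal M$, and define

$$\Phi=\operatorname{tr}(A_mP)+\sum_{\text{records}}\frac{\|z\|_P^2}{4m\theta},\qquad c=L(P)+\frac{\operatorname{tr}P}R+\frac{4\sigma(P)^2}{\theta m^3}\mathbf 1\{m<\bar m\}.$$

Initially $\Phi\le c$. A record adds at most $c$. An enlargement raises $\Phi$ to at most $(1+\frac1{2J})\Phi+c$, because $S\preceq A_m$. Hence, throughout the run,

$$\Phi\le e(3J+1)c\le11Jc. \tag{13}$$

With $P=I$, this gives $\operatorname{tr}A_m\le66JR^3$. Therefore

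$$\log_2\prod_m\det(RA_m)\le d|\mathcal M|\log_2(66JR^4)<J.$$

After $2J$ enlargements the left side would be at least $J$. So the algorithm does not abort.

Finally, let $P$ be admissible and $m\ge m(P)$. Then $c\le6$, and (13) bounds the average of $\|z\|_P^2$ over the records by $264m\theta$. Lemma 1(b) completes the proof. ∎

## Appendix B: The Lower Bound

In this appendix, implied constants may depend on $H$. Set

$$\kappa=n^{1/(3p)},\qquad \ell=\kappa\sqrt n,\qquad D=\lceil8\ln(30n^{2H+1})\rceil,\qquad \epsilon_0=10^{-5}.$$

Fix a smooth cutoff $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,1/8]$, $\beta=0$ on $[1/4,\infty)$ and $|\beta'|\le10$. Let $\zeta(t)=10^{-3}\arctan t$.

### A Hidden Switch

For $\lambda>0$, define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\max\{0,\min\{2t,\lambda,3\lambda-t\}\}$. For a unit vector $v$, put

$$\phi_v(y)=-\varphi(2\langle v,y\rangle-\|y\|),\qquad U_v(y)=\tfrac12\|y\|^2+\phi_v(y).$$

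Then $|\phi_v|\le3\lambda^2$, $\|\nabla\phi_v\|\le3\lambda$, and $\phi_v$ is $20$-smooth. It vanishes together with its gradient unless $\langle v,y\rangle>\|y\|/2$.

**Lemma 5.** *(a) $\operatorname{dist}(y,\{0,\lambda v\})\le23\|\nabla U_v(y)\|$.*

*(b) If $\|y\|\le\lambda$ and $\omega\ge0$, then $\|\nabla U_v(y)-\omega v\|\ge\omega/22$.*

*Proof.* Write $y=tv+y_\perp$ and $\epsilon=\|\nabla U_v(y)-\omega v\|$. The component of $\nabla U_v(y)$ orthogonal to $v$ is $y_\perp$ times a factor at least one. Hence $\|y_\perp\|\le\epsilon$. Since $U_v$ is $21$-smooth and $\nabla U_v(tv)=(t-\varphi'(t))v$, we get

$$|t-\varphi'(t)-\omega|\le22\epsilon.$$

For (a), take $\omega=0$ and use $|t-\varphi'(t)|\ge\operatorname{dist}(t,\{0,\lambda\})$. For (b), use $t-\varphi'(t)\le0$ for $t\le\lambda$. ∎

### The Tree

A *gadget* consists of components $g_1,\dots,g_n$, with mean $g$, and an exit function $\Psi$.

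A gadget of depth $0$, or *leaf*, acts on $b=(b^1,\dots,b^n)\in(\mathbb R^D)^n$. It has a secret unit vector $u=(u^1,\dots,u^n)$ with independent uniform entries $\pm1/\sqrt{nD}$. We set

$$g_i(b)=-n\langle u^i,b^i\rangle\,\beta\Big(\frac{\|b\|}{48\kappa}\Big),\qquad \Psi(b)=\beta(\|b-u\|).$$

The mean satisfies $|g(b)|\le\|b\|$ and $\|\nabla g\|\le3.5$. It equals $-\langle u,b\rangle$ for $\|b\|\le6$.

Let $a_0=5$, $\lambda_j=100\sqrt{a_{j-1}}$ and $a_j=4n\lambda_j^2$. A gadget of depth $j$ uses $n$ independent gadgets $(g^t_i,\Psi^t)$ of depth $j-1$, all acting on the *same* variable $x$. It adds variables $y_1,\dots,y_n\in\mathbb R^D$ and independent secret unit vectors $v_1,\dots,v_n$ with uniform entries $\pm1/\sqrt D$. With $\lambda=\lambda_j$, define

$$\Gamma_t(y)=\beta\big(\|(y_1-\lambda v_1,\dots,y_{t-1}-\lambda v_{t-1},y_t)\|/\lambda\big),$$

$$\Psi(y)=\beta\big(\|(y_1-\lambda v_1,\dots,y_n-\lambda v_n)\|/\lambda\big),$$

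$$g_i(x,y)=\sum_t\phi_{v_t}(y_t)+\sum_t\Gamma_t(y)\big[g_i^t(x)-\Psi^t(x)\,\zeta(\langle v_t,y_t\rangle)\big]. \tag{14}$$

The gate $\Gamma_t$ activates child $t$ when switch $t$ is the first one that is off. Solving that child pushes the switch on.

The functions $\Gamma_1,\dots,\Gamma_n,\Psi$ have disjoint supports. By induction, $|g|\le a_j-1$ wherever $\|b\|\le4$.

Take a gadget of depth $H$, and put $\hat f_i=\frac12\|\cdot\|^2+g_i$, with mean $\hat f$. The dimension is $d=(H+1)nD$, and there are $n^H$ leaves.

**Lemma 6.** *If $\|\nabla\hat f\|\le\epsilon_0$ at a point, then the exit function of the root equals $1$ there.*

*Proof.* At most one leaf is active at any point, so $\|\nabla_b\hat f-b\|\le3.52$. Hence $\|b\|\le4$.

We prove the following claim by induction on the depth: if $\|b\|\le4$, $|\omega|\le0.002$, and the gradient of $\frac12\|\cdot\|^2+g+\omega\Psi$ has norm at most $\epsilon_0$, then $\Psi=1$. The lemma is the case of depth $H$ and $\omega=0$.

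For a leaf, $\|b-u\|\le0.02+\epsilon_0<1/8$, so the claim holds.

At depth $j$, disjointness of the supports gives

$$\big\|(\nabla U_{v_t}(y_t))_{t\le n}\big\|\le10a_{j-1}/\lambda+10^{-3}+\epsilon_0\le\lambda/500.$$

By Lemma 5(a), $y$ is at distance less than $\lambda/8$ from a point of $\prod_t\{0,\lambda v_t\}$. If that point has no zero block, then $\Psi=1$.

Otherwise let $t$ be its first zero block, so that $\Gamma_t=1$ near $y$. Apply the induction hypothesis to child $t$, with $\omega=-\zeta(\langle v_t,y_t\rangle)$. It gives $\Psi^t(x)=1$. The gradient in $y_t$ is therefore

$$\nabla U_{v_t}(y_t)-\zeta'(\langle v_t,y_t\rangle)v_t.$$

Lemma 5(a) now gives $\|y_t\|\le1$, so $\zeta'\ge1/2000$ here. By Lemma 5(b), this gradient has norm at least $1/44000>\epsilon_0$, a contradiction. ∎

**Lemma 7.** *A method making fewer than $n^H\lfloor n/2\rfloor$ calls outputs a point with $\|\nabla\hat f\|\le\epsilon_0$ with probability at most $1/10$.*

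*Proof.* Order the secrets recursively: first those of child $1$, then $v_1$, then those of child $2$, then $v_2$, and so on. There are at most $3n^H$ of them.

A point *hits* a leaf secret $u$ if $\|b-u\|<1/4$. It *hits* $v_t$ if $\langle v_t,y_t\rangle>\|y_t\|/2$, where $y_t$ is the variable of that switch.

Expand (14) completely. Assign each term containing $\phi_v$ or $\zeta(\langle v,\cdot\rangle)$ to $v$, and each leaf term to its $u$. The terms have two properties.

- A term involves only its own secret and earlier ones. In component $i$, a leaf term involves its own secret only through $u^i$.
- Except for the first leaf term, a term and its gradient vanish unless the point hits the term's secret or the preceding one.

For the terms with $\phi_v$, the second property was noted above. For the terms with $\zeta$, it comes from the factor $\Psi^t$. For a leaf, it comes from the gate $\Gamma_t$ at the lowest ancestor where its path has $t>1$.

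Count the output as a final query, and divide the queries into $n^H$ phases of length $\lfloor n/2\rfloor$. Let $u_k$ be the $k$-th leaf secret. Consider a simulated run in which the answers in phase $k$ omit all terms assigned to secrets after $u_k$. This run agrees with the true run as long as no query in any phase $k$ hits $u_k$ or a later secret.

Given the simulated history in phase $k$, the later secrets are still uniform. So are the blocks of $u_k$ whose indices have not been queried in this phase, and there are at least $n/2$ such blocks.

By Hoeffding's inequality, a query hits a given later $v$ with probability at most $e^{-D/8}$. For $u_k$ or a later leaf secret, let $\mathcal I$ be the set of unrevealed blocks. Since $\|u_{\mathcal I}\|^2\ge1/2$, a hit implies $\langle u_{\mathcal I},b_{\mathcal I}\rangle>\|b_{\mathcal I}\|/2$. This also has probability at most $e^{-D/8}$.

The total probability of these hits is at most $3n^{2H+1}e^{-D/8}\le1/10$. By Lemma 6, a successful output must hit the last secret. ∎

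### Proof of Theorem 2

Let $y$ now collect the switch variables of all depths. Write

$$\hat f_i(y,b)=\tfrac12\|(y,b)\|^2+G(y,b)+\sum_{\text{leaves }\alpha}\Theta_\alpha(y)\,g_{\alpha,i}(b),$$

where $\Theta_\alpha$ is the product of the gates above $\alpha$. The $\Theta_\alpha$ have disjoint supports, and their first and second derivatives are $O(1)$.

At depth $j$, the function $G$ satisfies $|G|\le a_j$ and $\|\nabla G\|=O(\sqrt{a_j})$, and it is $O(1)$-smooth. This follows by induction from (14), since $\nabla\Gamma_t=O(a_{j-1}^{-1/2})$ and $\nabla^2\Gamma_t=O(a_{j-1}^{-1})$. Also $\hat f(0)-\inf\hat f\le2a_H+1=O(n^H)$.

A leaf is supported in $\|b\|\le12\kappa$, and $\|u^i\|=n^{-1/2}$. Therefore

$$\Big(\sum_ig_{\alpha,i}^2\Big)^{1/2}\le12\ell,\qquad \|\nabla g_{\alpha,i}\|=O(\sqrt n),\qquad \|\nabla^2g_{\alpha,i}\|=O(\sqrt n/\kappa). \tag{15}$$

The hard problem has $x_{\rm in}=0$ and components

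$$f_i(y,b)=c_1\ell\,\hat f_i(y/\ell,\ b/\sqrt n).$$

*Smoothness.* Apart from $c_1$, the rescaling multiplies the $yy$, $yb$ and $bb$ Hessian blocks by $1/\ell$, $1/\sqrt n$ and $\kappa/\sqrt n$. These factors are at most one, and they cancel the three bounds in (15). So a constant $c_1=c_1(H)\le1$ gives $L(I)\le1$. Let

$$P_1=\operatorname{diag}(I_y,\ \kappa^{-6}I_b).$$

Since $P_1\preceq I$, we also have $L(P_1)\le1$.

*Noise.* Only the leaf terms depend on $i$. By (15) and $p\ge2$, the $p$-th power mean of the noise in the $y$ block is $O(\ell n^{-1/p})=O(\ell/\kappa^3)$. The noise in the $b$ block is $O(\ell)$. Hence

$$\sigma(P_1)=O(\sqrt n/\kappa^2).$$

*Parameters.* Take $\Delta=\ell(2a_H+1)$ and $\theta=c_2\kappa^2/\sqrt n$, for a small constant $c_2=c_2(H)$. Then

$$N=\Theta(n^{H+1}/\kappa),\qquad N\ge n^H.$$

Each $f_i-f_i(0)$ is bounded below by $-n^{O(1)}$. So Assumption 2 holds with $R=n^{O(1)}$, and both matrices are admissible. By (2),

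$$\epsilon(I)\le c_2\kappa^2,\qquad \epsilon(P_1)\le\max\{\theta,(\sigma(P_1)\theta)^{2/3}\}=O(c_2^{2/3}).$$

If a point meets both targets, then at the corresponding unscaled point

$$c_1^2\|\nabla\hat f\|^2=\|\nabla_yf\|^2+\kappa^{-2}\|\nabla_bf\|^2\le\epsilon(P_1)+\kappa^{-2}\epsilon(I)\le c_1^2\epsilon_0^2,$$

provided $c_2$ is small enough. Since $n^H\lfloor n/2\rfloor=\Theta(\kappa N)$, Lemma 7 proves the theorem. ∎

## Appendix C: Proof of Theorem 3

For the upper bound, run Algorithm 1 with $\mathcal M=\{1,2,4,\dots,\bar m\}$ and with $(\theta/C,CR)$ in place of $(\theta,R)$. This multiplies $m(P)$ by at most $C^{1/3}$. By Theorem 1, with probability at least $9/10$ the average of $\mathcal G_P$ over the records is at most $532C^{-2/3}\epsilon(P)$. For large $C$, Markov's inequality gives success probability at least $2/3$.

For the lower bound, apply Theorem 2 with $H=\lceil2a\rceil+1$. For large $n$, we have $(nd)^a\le N$. A double adaptive method meets both targets with probability at least $1/3$. If it is stopped at ten times its bound on the expected cost, it still meets both with probability greater than $1/10$. Therefore

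$$10(\pi(n)+1)N\log^aR\ge c_Hn^{1/(3p)}N.$$

Since $\log R=O(\log n)$, the claim follows. ∎
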